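# Single-Machine Scheduling in Dimension Three Has No PTAS Unless NP Has Subexponential Algorithms

Claude

*Autonomous unpublished manuscript*

We study the total weighted completion time of precedence-constrained jobs on one machine. By work of Correa and Schulz and of Ambühl and Mastrolilli, it can be minimized in polynomial time when the precedence constraints are the intersection of two linear orders. We prove that for intersections of three linear orders there is no polynomial-time approximation scheme, unless every problem in NP can be solved in deterministic time $2^{O(\nu^c)}$ on inputs of size $\nu$, for every $c>0$. This holds even if the three orders are part of the input. The proof embeds a balanced cut problem on three-page graphs into three-dimensional orders. Hardness of the cut problem comes from monotone expanders and from a probabilistically checkable proof whose queries can be routed by a bounded number of order-preserving maps and interval reversals.

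*Key words:* scheduling; partial order; dimension; hardness of approximation; monotone expander; low-degree test

## 1. Introduction.

An instance of $1|\mathrm{prec}|\sum w_jC_j$ consists of a set $N$ of jobs with processing times $p_j>0$ and weights $w_j\ge0$, together with a partial order $\prec$ on $N$. One machine processes the jobs in the order of a linear extension of $\prec$. The goal is to minimize $\sum_j w_jC_j$, where $C_j$ is the completion time of job $j$. The problem is strongly NP-hard (Lawler [15], Lenstra and Rinnooy Kan [16]) and can be approximated within a factor of 2 (see Hall et al. [11]).

Much of what is known about special cases is organized by the *dimension* of $\prec$, the least number of linear orders whose intersection is $\prec$. Correa and Schulz [8] related the problem to a vertex cover problem and showed that the vertex cover graph is bipartite exactly when the dimension is at most two. Ambühl and Mastrolilli [1] proved that this formulation is exact, so two-dimensional instances are solvable in polynomial time. If the order is given as an intersection of $k\ge2$ linear orders, there is a $(2-2/k)$-approximation algorithm (Ambühl et al. [2]). For interval orders, whose dimension is unbounded, Sitters [20] found a polynomial-time approximation scheme (PTAS).

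On the negative side, Ambühl et al. [3] used Khot's quasi-random PCP [14] to exclude a PTAS for general orders, unless NP has randomized subexponential algorithms. Bansal and Khot [5] showed that the factor 2 is optimal under a strengthening of the unique games conjecture. Neither result applies to dimension three, where we know of no earlier hardness of approximation. There is a structural obstacle. The standard reductions use the incidence order of a graph or hypergraph, and the incidence order of a graph has dimension at most three only if the graph is planar (Schnyder [19]).

We show that dimension three nevertheless admits no PTAS unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}:=\bigcap_{c>0}\mathrm{DTIME}(2^{\nu^c})$. Assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, this settles every dimension: the problem is polynomially solvable up to dimension two and has no PTAS from dimension three on. Our reduction is deterministic, so the assumption is implied by the one used in [3] for unrestricted orders. It is also implied by the satisfiability hypothesis of Stearns and Hunt, which survives the recent refutation of the exponential time hypothesis [17]. We do not obtain the result from $\mathrm P\ne\mathrm{NP}$ alone, and our hardness factor is very close to 1.

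In §2 we state the theorem and introduce a cut problem on graphs drawn in a book with three pages. In §3 we reduce this problem to scheduling in dimension three. The embedding creates unwanted precedence constraints, and two long jobs make them harmless. In §4 we construct a hard hypergraph problem whose hyperedges are generated by multiplication in a finite field. In §5 we order the field by discrete logarithms and use this order to draw the hypergraph on three pages.

The construction in §4 follows Khot [14] in combining polynomials of constant degree, Hadamard encoding, and Fourier analysis. Its rank argument in characteristic two is modeled on Austrin and Khot [4], and its use of ideal membership on Ben-Sasson and Sudan [6]. The multiplicative symmetry is the one that makes punctured Reed–Muller codes cyclic (Kasami et al. [13]). The new requirement is that the entire verifier, including the part that depends on the input formula, be compatible with one linear order.

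## 2. Definitions and preliminaries.

The *size* $\nu$ of a 3CNF formula is its number of variables plus clauses. Each clause has exactly three literals, with repetition allowed. Our main result is the following.

**Theorem 2.1.** *For every integer $m\ge2$ there is $\delta>0$ with the following property. If $1|\mathrm{prec}|\sum w_jC_j$ has a polynomial-time $(1+\delta)$-approximation algorithm for orders given as the intersection of three linear orders, then 3SAT can be decided in time $2^{O(\nu^{1/(m-1)})}$. In particular, this special case has no PTAS unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.*

A matching on a linearly ordered set is *noncrossing* if it has no edges $\{i,j\},\{i',j'\}$ with $i<i'<j<j'$. A *three-page instance* has positions $I=\{\pm1,\dots,\pm n\}$ and three noncrossing matchings $M_0,M_1,M_2$ on $I$, where $M_0=\{\{-i,i\}:1\le i\le n\}$. Edges of different matchings are regarded as distinct. We are also given rational edge costs $c_e\ge0$, rational numbers $\ell_i$, and a set $Z\subseteq I$. The task is to minimize

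$$\Phi(x)=\sum_{e=\{i,j\}}c_e|x_i-x_j|+\sum_{i\in I}\ell_ix_i+\frac1n\Big(x(Z)-\frac{|Z|}2\Big)^2$$

over $x\in\{0,1\}^I$, where $x(Z)=\sum_{i\in Z}x_i$.

For constants $B,\gamma>0$, the promise problem $\mathrm{CUT}(B,\gamma)$ has as input a number $\Phi_0$ and a three-page instance with all $c_e,|\ell_i|\le B$. It asks us to distinguish $\min\Phi\le\Phi_0$ (yes) from $\min\Phi\ge\Phi_0+\gamma n$ (no). Theorem 3.1 reduces this problem to scheduling, and Theorem 5.1 reduces 3SAT to it. Together they prove Theorem 2.1.

We use the Schwartz–Zippel bound: a nonzero polynomial of total degree at most $D$ over $\mathbb F_q$ vanishes on at most a fraction $D/q$ of its domain. We also need two published theorems.

**Theorem 2.2 (Friedl and Sudan [10, Theorem 13]).** *There is a constant $c_0$ such that the following holds for $q\ge c_0D$. Let $f:\mathbb F_q^a\to\mathbb F_q$, and let $P_{x,h}$, for $x,h\in\mathbb F_q^a$, be univariate polynomials of degree at most $D$. If $\Pr_{x,h,t}[P_{x,h}(t)\ne f(x+th)]\le\delta\le1/16$, then $f$ differs from some polynomial of total degree at most $D$ on at most a fraction $2\delta$ of $\mathbb F_q^a$.*

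**Theorem 2.3 (Bourgain and Yehudayoff [7]).** *There are constants $c_1>0$ and $d$ such that, for every sufficiently large $a$, one can construct in time polynomial in $a$ strictly increasing partial maps $\psi_1,\dots,\psi_d$ of $\{1,\dots,a\}$ to itself with $|\bigcup_i\psi_i(A)|\ge(1+c_1)|A|$ whenever $|A|\le a/2$.*

## 3. From three pages to three dimensions.

**Theorem 3.1.** *For all $B,\gamma>0$ there is $\delta>0$ such that $\mathrm{CUT}(B,\gamma)$ reduces in polynomial time to approximating $1|\mathrm{prec}|\sum w_jC_j$ within $1+\delta$. The orders produced are given as intersections of three linear orders and contain no chain of four jobs. The processing times are positive integers of magnitude $O(n)$.*

### 3.1. The precedence constraints.

Our jobs are distinct points $(x,y,z)\in\mathbb Z^3$, ordered coordinatewise. This order is the intersection of three lexicographic orders, one led by each coordinate.

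Let $H=3n$. For $k=1,2$, put $h_k(i)=|i-j|$ if $\{i,j\}\in M_k$, and $h_k(i)=0$ if $M_k$ does not cover $i$. The jobs are as follows.

| Job | Index | Point |
|---|---|---|
| $a_i$ | $i\in I$ | $(i,\,-i,\,h_1(i))$ |
| $b_i$ | $i\in I$ | $(i,\,H+h_2(i),\,-H-i)$ |
| $d_i$ | $i\in I$ | $(i,\,-i,\,-\lvert i\rvert)$ |
| $g_i$ | $i\in I\cup\{0\}$ | $(i,\,-i,\,-H-i)$ |
| $t_e$ | $e=\{i,j\}\in M_1,\ i<j$ | $(i,\,-j,\,j-i)$ |
| $t_e$ | $e=\{i,j\}\in M_2,\ i<j$ | $(i,\,H+j-i,\,-H-j)$ |
| $t_e$ | $e=\{-i,i\}\in M_0,\ i>0$ | $(i,\,i,\,-i)$ |
| $o$ | | $(n+1,\,n,\,-2n)$ |

**Lemma 3.1.** *The precedence constraints are exactly the following.*

(i) *$t_e\prec a_i,a_j$ for $e=\{i,j\}\in M_1$, and $t_e\prec b_i,b_j$ for $e=\{i,j\}\in M_2$.*

(ii) *$g_i\prec a_i,b_i,d_i$ and $d_i\prec a_i$ for $i\in I$.*

(iii) *$d_{-i},d_i\prec t_e$ and $g_k\prec t_e$ for $e=\{-i,i\}\in M_0$ and $|k|\le i$.*

(iv) *$g_k\prec o$ for all $k\in I\cup\{0\}$.*

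**Proof.** We determine the predecessors of each job.

The jobs with $x+y<0$ are the $t_e$ with $e\in M_1$. If one of them preceded another, its edge would span a strictly larger interval and yet be no longer. So these jobs are minimal.

The jobs with $x+y=0$ are the $a_k,d_k,g_k$. By the first two coordinates, a predecessor of such a job either has the same index $k$ or is a job $t_e$ with $e=\{i,j\}\in M_1$ and $i\le k\le j$. The third coordinate gives $g_k\prec d_k\prec a_k$. It also shows that $t_e$ can only precede $a_k$, and does so exactly if $h_1(k)\ge j-i$. As $M_1$ is noncrossing, this means $k\in e$.

Similarly, the jobs with $x+z<-H$ are the $t_e$ with $e\in M_2$, and those with $x+z=-H$ are the $b_k$ and $g_k$. The same argument shows that these $t_e$ are minimal and gives the stated predecessors of $b_k$.

The remaining jobs are $o$ and the $t_e$ with $e\in M_0$. They are pairwise incomparable and have $y\le n$ and $z<0$, so only jobs $d_k$ and $g_k$ can precede them. Comparing coordinates gives (iii) and (iv). □

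### 3.2. An objective with signed weights.

For the moment we allow zero processing times and negative weights, and we consider only schedules without idle time. Let $s$ be a large integer. The jobs $g_0$ and $o$ have length $s^2n$. We call $a_i,b_i,d_i$ the *vertex jobs*. They have length 1, except that $a_i$ has length $s$ for $i\in Z$. All other jobs have length 0.

Write $C(v)$ for the completion time of job $v$, and let $C_0=C(g_0)$. With a further constant $\rho$, let $\Psi$ be the sum of the following terms:

$$
\begin{aligned}
&\tfrac{c_e}2\big(C(a_i)+C(a_j)-2C(t_e)\big) && e=\{i,j\}\in M_1, &&\text{(1a)}\\
&\tfrac{c_e}2\big(C(b_i)+C(b_j)-2C(t_e)\big) && e=\{i,j\}\in M_2, &&\text{(1b)}\\
&\tfrac{c_e}2\big(4C(t_e)-C(d_{-i})-C(d_i)-2C_0\big) && e=\{-i,i\}\in M_0, &&\text{(1c)}\\
&\tfrac B2\big(C(a_i)+C(v)+2C_0-4C(g_i)\big) && i\in I,\ v\in\{b_i,d_i\}, &&\text{(1d)}\\
&\tfrac{\ell_i}2\big(C(a_i)-C_0\big) && i\in I, &&\text{(1e)}\\
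&s\big(C(a_i)+C_0-2C(g_i)\big) && i\in Z, &&\text{(1f)}\\
&\rho n\big(C(o)-C_0-s^2n\big). && &&\text{(1g)}
\end{aligned}
$$

**Lemma 3.2.** *If $\rho$ is large enough in terms of $B$ and $s$, then*

$$\min\Psi=s^2n\,\min\Phi+\Psi_0+O(sn^2+s^2n).$$

*The implied constant depends only on $B$, and*

$$\Psi_0=s^2n\Big(\sum_{e\in M_0}c_e+4Bn-\frac12\sum_i\ell_i\Big)+s^3n|Z|+\frac{s^2|Z|^2}4 .$$

**Proof.** We first show that an optimal schedule has no vertex job between $g_0$ and $o$. Otherwise, let $v$ be the last such job. At most one successor of $v$ lies before $o$, namely a job $t_e$ with $e\in M_0$. Move $v$, followed by this successor if there is one, to the position directly after $o$. This is feasible by Lemma 3.1.

At most two jobs are delayed, each by $O(s^2n)$, and their coefficients in $\Psi$ are $O(s)$. Every other job moves by at most $s$, and the absolute values of the coefficients in (1a)–(1f) sum to $O(sn)$. These terms therefore change by $O(s^3n)$, while (1g) decreases by at least $\rho n$. For large $\rho$ this contradicts optimality.

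Now take any schedule with no vertex job between $g_0$ and $o$, so that (1g) vanishes. Put $x(v)=0$ if the vertex job $v$ comes before $g_0$, and $x(v)=1$ if it comes after $o$. The vertex jobs have total length $O(sn)$, so

$$C(v)-C_0=(2x(v)-1)s^2n+O(sn).$$

By Lemma 3.1, $C(g_i)\le\min\{C(a_i),C(b_i),C(d_i),C_0\}$, and $C(t_e)\ge\max\{C(d_{-i}),C(d_i),C_0\}$ for $e=\{-i,i\}\in M_0$. Each other job $t_e$ completes no later than its two successors. Substitute these bounds. Up to an error $O(sn)$ each, the terms (1a)–(1e) are at least $s^2n$ times, respectively,

$$c_e|x(a_i)-x(a_j)|,\qquad c_e|x(b_i)-x(b_j)|,\qquad c_e\big(1+|x(d_{-i})-x(d_i)|\big),$$

$$B\big(1+|x(a_i)-x(v)|\big),\qquad \ell_i\big(x(a_i)-\tfrac12\big).$$

Let $x_i=x(a_i)$. Each $b_i$ and each $d_i$ occurs in at most one edge term, and $c_e\le B$. So replacing $x(b_i)$ and $x(d_i)$ by $x_i$ does not increase the sum of these bounds.

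The term (1f) is at least $s|C(a_i)-C_0|$. There are $z=x(Z)$ jobs $a_i$ with $i\in Z$ after $o$, and $|Z|-z$ before $g_0$. Each has length $s$, and the other vertex jobs have total length $O(n)$. Hence

$$s\sum_{i\in Z}|C(a_i)-C_0|=s^3n|Z|+\frac{s^2}2\big(z^2+(|Z|-z)^2\big)+O(sn^2+s^2n).$$

The middle term equals $s^2(z-|Z|/2)^2+s^2|Z|^2/4$. Adding everything gives $\Psi\ge s^2n\,\Phi(x)+\Psi_0-O(sn^2+s^2n)$.

Conversely, given $x\in\{0,1\}^I$, process the jobs in this order:

1. the $t_e$ with $e\in M_1\cup M_2$ that have an endpoint $i$ with $x_i=0$;
2. the groups $g_i,d_i,b_i,a_i$ with $x_i=0$, one group at a time;
3. $g_0$, the remaining $g_i$, the $t_e$ with $e\in M_0$ and $x=0$ at both endpoints, and then $o$;
4. the remaining $t_e$ with $e\in M_1\cup M_2$;
5. the groups $d_i,b_i,a_i$ with $x_i=1$, and then the remaining $t_e$.

This schedule is feasible by Lemma 3.1. It attains each bound for (1a)–(1e) up to $O(sn)$, and each bound for (1f) up to $O(s^2)$. This gives the reverse inequality. □

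### 3.3. Positive data.

**Proof of Theorem 3.1.** Instances with bounded $n$ are solved directly. By Lemma 3.2, we can fix $s$, and then $\rho$, so that for large $n$ the values of $\min\Psi$ in the two cases are separated by a computable interval of length $\gamma s^2n^2/2$. From now on, constants may depend on $B$ and $\gamma$.

Up to an additive constant, $\Psi=\sum_j\omega_jC_j$ with $\sum_j|\omega_j|=O(n)$. As in [15, 16], we remove negative weights by adding processing times to them. For an integer $K$, set

$$p'_j=Kp_j+\lceil|\omega_j|\rceil+1,\qquad w_j=p'_j+\omega_j>0 .$$

In every sequence the new completion times are $C'_j=KC_j+O(n)$, with an implied constant independent of $K$. Thus

$$\sum_jw_jC'_j=\frac12\Big(\big(\textstyle\sum_jp'_j\big)^2+\sum_j(p'_j)^2\Big)+K\sum_j\omega_jC_j+O(n^2).$$

The first term does not depend on the sequence. For a large constant $K$, the optima in the two cases are separated by a computable interval of length $n^2$, while every schedule costs $O(K^2n^2)$. A $(1+\delta)$-approximation distinguishes the cases for a small constant $\delta>0$. By Lemma 3.1, every chain has at most three jobs. □

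## 4. A hypergraph with multiplicative symmetry.

Fix $m\ge2$ and let $D=8m$. Let $\mathbb F=\mathbb F_q$, where $q$ is a large power of two that will depend only on $m$. Given a formula $\varphi$ of size $\nu$, choose a sufficiently large $r=O(\nu^{1/(m-1)})$ with $r^{m-1}\ge\nu$. Let $\mathbb L=\mathbb F(\theta)$ be an extension of degree $r$.

We regard powers of $\mathbb L$ as vector spaces over $\mathbb F$. All polynomials and degrees refer to coordinates over $\mathbb F$. For $x\in\mathbb L^a$, we write $\theta_jx$ for $x$ with its $j$th $\mathbb L$-coordinate multiplied by $\theta$.

### 4.1. Satisfiability as polynomial identities.

Tensor products are over $\mathbb F$. To an element $u$ of the algebra $\mathbb L^{\otimes a}$ associate the form

$$u[x_1,\dots,x_a]=\mathrm{Tr}_{\mathbb L/\mathbb F}^{\otimes a}\big(u\cdot(x_1\otimes\cdots\otimes x_a)\big).$$

The trace pairing is nondegenerate, so this is a linear bijection onto the $\mathbb F$-multilinear forms on $\mathbb L^a$. We have $(u\otimes u')[x,x']=u[x]u'[x']$. We also have $u[\theta_jx]=(\theta_ju)[x]$, where on the right $\theta_j$ denotes $\theta$ in the $j$th tensor factor.

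Let $A=\mathbb L^{\otimes m}$. The minimal polynomial of $\theta$ has $r$ distinct roots in $\mathbb L$, so $A$ is a product of $r^{m-1}$ copies of $\mathbb L$. Thus $1_A=\sum_ie_i$ for $r^{m-1}$ nonzero, pairwise orthogonal idempotents $e_i$. They can be computed by Lagrange interpolation.

For $\sigma\in\{1,2,3\}$ and $\tau\in\{0,1\}$, let $\Gamma_{\sigma\tau}=\sum e_i\otimes e_j\in A\otimes A$. The sum is over all $(i,j)$ such that the $\sigma$th literal of clause $i$ involves variable $j$ and is false when that variable has value $\tau$.

Write points of $Y=\mathbb L^{4m}$ as $y=(y',y'',y''')\in\mathbb L^m\times\mathbb L^m\times\mathbb L^{2m}$. Consider the following identities in unknown polynomials $\alpha_\sigma(y')$, $\beta_\tau(y'')$, and $\xi_{\sigma\tau j}(y)$ for $1\le j\le2m$:

$$\sum_\sigma\alpha_\sigma(y')=1_A[y'],\qquad\sum_\tau\beta_\tau(y'')=1_A[y''],\tag{2a}$$

$$\Gamma_{\sigma\tau}[y''']\,\alpha_\sigma(y')\beta_\tau(y'')=\sum_{j=1}^{2m}\big(\xi_{\sigma\tau j}(\theta_jy)-\xi_{\sigma\tau j}(\theta_{2m+j}y)\big)\quad\text{for all }\sigma,\tau.\tag{2b}$$

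**Lemma 4.1.** *If $\varphi$ is satisfiable, then (2) has a solution of degree at most $4m$. If (2) holds as a system of formal polynomial identities, then $\varphi$ is satisfiable.*

**Proof.** Grade polynomials by their degree in each $\mathbb L$-coordinate. The substitutions $\theta_j$ preserve this grading, and the three factors on the left of (2b) use disjoint variables. So the multilinear parts of a solution again form a solution. We may therefore identify the unknowns with tensors.

Then (2a) says $\sum\alpha_\sigma=\sum\beta_\tau=1_A$. Solvability of (2b) says that $(\alpha_\sigma\otimes\beta_\tau)\otimes\Gamma_{\sigma\tau}$ lies in the ideal generated by the elements $\theta_j-\theta_{2m+j}$. Since $\theta_1,\dots,\theta_{2m}$ generate the algebra $A\otimes A$, this ideal is the kernel of the multiplication map $(A\otimes A)\otimes(A\otimes A)\to A\otimes A$. So (2b) is solvable exactly if

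$$(\alpha_\sigma\otimes\beta_\tau)\,\Gamma_{\sigma\tau}=0\quad\text{for all }\sigma,\tau.\tag{3}$$

Given a satisfying assignment, let $\tau(j)$ be the value of variable $j$, and let $\sigma(i)$ select a true literal of clause $i$. Give unused indices arbitrary values. Then $\alpha_\sigma=\sum_{\sigma(i)=\sigma}e_i$ and $\beta_\tau=\sum_{\tau(j)=\tau}e_j$ satisfy (2a) and (3).

Conversely, (2a) lets us choose $\sigma(i)$ and $\tau(j)$ with $e_i\alpha_{\sigma(i)}\ne0$ and $e_j\beta_{\tau(j)}\ne0$. Suppose the literal selected in clause $i$ involves variable $j$ and is false. Multiplying (3) by $e_i\otimes e_j$ then gives $e_i\alpha_{\sigma(i)}\otimes e_j\beta_{\tau(j)}=0$, a contradiction. □

### 4.2. Additive checks and rank.

Our hypergraph will test only additive conditions, and it will certify only that a solution is nonzero. We therefore pass to the matrix of all pairwise products of the unknowns, using four independent copies of the variables.

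Let $G$ be the Klein four-group and $X=Y^G=\mathbb L^{16m}$. A point $v\in X$ has four *blocks* $v_h$, $h\in G$. Let $\Lambda$ be the set of names of the unknowns in (2), and put

$$J=\{0\}\cup(G\times\Lambda),\qquad\Sigma=\mathbb F^{J\times J}.$$

For $i=(h,\zeta)\in J$, let $V_i$ be the set of $\mathbb L$-coordinates in block $h$ on which the unknown $\zeta$ may depend. Let $V_0=\varnothing$.

The group $G$ acts on itself by multiplication. It thereby permutes the blocks of $X$, acts on $J$ fixing $0$, and permutes the rows and columns of matrices in $\Sigma$. A map $P:X\to\Sigma$ is *equivariant* if $P(gv)=gP(v)$ for all $g$ and $v$. It *passes* at $(v,v')\in X^2$ if the following hold.

**(C1)** $P_{ij}(v)=P_{ji}(v)$ and $P_{ii}(v)=P_{0i}(v)^2$ for all $i,j\in J$.

**(C2)** $P_{ij}(v)=P_{ij}(v^{ij})$ for all $i,j\in J$, where $v^{ij}$ agrees with $v$ on $V_i\cup V_j$ and with $v'$ elsewhere.

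**(C3)** Let $y$ be the block of $v$ indexed by the identity of $G$. Let $\theta_j$ act on this block, and identify $\Lambda$ with its copy for this block. Then

$$\sum_\sigma P_{0,\alpha_\sigma}(v)=1_A[y']P_{00}(v),\qquad\sum_\tau P_{0,\beta_\tau}(v)=1_A[y'']P_{00}(v),$$

$$\Gamma_{\sigma\tau}[y''']P_{\alpha_\sigma,\beta_\tau}(v)=\sum_{j=1}^{2m}\big(P_{0,\xi_{\sigma\tau j}}(\theta_jv)-P_{0,\xi_{\sigma\tau j}}(\theta_{2m+j}v)\big)\quad\text{for all }\sigma,\tau.$$

Squaring is additive in characteristic two, so every check is additive in $P$.

**Lemma 4.2.** (i) *If $\varphi$ is satisfiable, some equivariant polynomial map $P$ of degree at most $D$ passes everywhere and has rank one at every point.*

(ii) *If $\varphi$ is unsatisfiable, every nonzero equivariant polynomial map $P$ of degree at most $D$ satisfies*

$$\Pr_{v,v'}[P\text{ passes}]\le\frac{2D}q\qquad\text{or}\qquad\mathbb E_v\,q^{-\operatorname{rank}P(v)}\le\frac{(D+1)^2}{q^2}.$$

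**Proof.** For (i), take a solution from Lemma 4.1. Put $F_0=1$ and $F_{(h,\zeta)}(v)=\zeta(v_h)$, and let $P_{ij}=F_iF_j$.

For (ii), each check is a polynomial equation of degree at most $2D$ in $(v,v')$. If the first alternative fails, all checks are formal identities. In particular, $P_{ij}$ depends only on the coordinates in $V_i\cup V_j$, and $P_{00}$ is the constant 0 or 1.

We claim that some $2\times2$ minor of $P$ is a nonzero polynomial. Suppose not. If $P_{00}=1$, then $P_{ij}=P_{0i}P_{0j}$, and (C3) gives a solution of (2), contrary to Lemma 4.1. If $P_{00}=0$, then $P_{ii}=P_{0i}^2=P_{00}P_{ii}=0$ for all $i$. Hence $P_{ij}^2=P_{ii}P_{jj}=0$, contrary to $P\neq0$. This proves the claim, and so $\Pr[\operatorname{rank}P(v)\le1]\le2D/q$.

Next, choose a nonzero entry $P_{ij}$. It depends only on two blocks $h,h'$, possibly equal. Take $g\notin\{1,hh'\}$, so that $\{gh,gh'\}$ is disjoint from $\{h,h'\}$. By equivariance, $P_{gi,gj}$ is a nonzero polynomial in the blocks $gh,gh'$. The two entries vanish independently, so $\Pr[P(v)=0]\le D^2/q^2$.

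Ranks zero, one, and at least two therefore contribute at most $D^2/q^2$, $2D/q^2$, and $1/q^2$ to the expectation. □

### 4.3. The hypergraph.

The checks read $P$ at $v$ and at further points $v^{(1)},\dots,v^{(b)}$, namely the $v^{ij}$ and the $\theta_jv$. The number $b$ depends only on $m$. A *seed* is a tuple $(v,v',\eta_1,\dots,\eta_4)\in X^6$. It defines the affine map

$$\Pi:\mathbb F^{b+4}\to X,\qquad\Pi(z)=v+\sum_{i=1}^bz_i(v^{(i)}-v)+\sum_{i=1}^4z_{b+i}\eta_i .$$

Let the seed be uniform and fix $z_1,\dots,z_b$. Each $\mathbb L$-coordinate of $v+\sum_{i\le b}z_i(v^{(i)}-v)$ has the form $(c+c'\theta)x+c''x'$. Here $x,x'$ are the corresponding coordinates of $v,v'$, and $c,c',c''\in\mathbb F$ sum to 1. Since $\theta\notin\mathbb F$, this linear form is nonzero. The point is thus uniform in $X$ and independent of the $\eta_i$.

This has two consequences. First, $\Pi$ maps each line parallel to the last axis to a line with independent uniform base point and direction. Second, the $q^4$ points obtained by varying the last four coordinates are uniform and pairwise independent. Averaging over $z_1,\dots,z_b$ and using convexity, we get

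$$\mathbb E_{\rm seed}\Big(\mathbb E_z\,h(\Pi(z))-\mathbb E_{x\in X}\,h(x)\Big)^2\le q^{-4}\qquad\text{for every }h:X\to[0,1].\tag{4}$$

Let $U$ be the space of polynomial maps $Q:\mathbb F^{b+4}\to\Sigma$ of degree at most $D$. Its dimension $\Delta$ depends only on $m$. Put $\varepsilon=1/(200|J|^2)$, and fix an even integer $k$ with

$$(1-\varepsilon)^k\le\frac14,\qquad2^{2\Delta+1}\,(0.6)^{k-2\Delta-2}\le\frac1{200}.\tag{5}$$

Neither $\varepsilon$ nor $k$ depends on $q$.

Given a seed, say that $Q\in U$ *passes* if (C1)–(C3) hold when $P(v)$ is replaced by $Q(0)$, and $P(v^{(i)})$ by the value of $Q$ at the $i$th unit vector. Define

$$\mu(Q)=(1-\varepsilon)\,\mathbf 1[Q\text{ passes}]+\varepsilon\,q^{-\operatorname{rank}Q(0)},\qquad\chi_Q(z,t)=(-1)^{\operatorname{tr}\langle t,Q(z)\rangle}.$$

Here $t\in\Sigma$, the bracket is the entrywise inner product, and $\operatorname{tr}$ is the trace from $\mathbb F$ to $\mathbb F_2$.

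The passing maps form a subgroup of $(U,+)$, and $q^{-\operatorname{rank}M}=\mathbb E_{x,x'}(-1)^{\operatorname{tr}(x^{\mathsf T}Mx')}$. So $\mu$ is a convex combination of characters of $(U,+)$. Also,

$$0\le\mathbb E_{z,t}\,\chi_Q(z,t)=\Pr_z[Q(z)=0]\le D/q\qquad\text{for }Q\ne0.\tag{6}$$

Let $T=(\mathbb L^*)^{16m}\subset X$, a group under coordinatewise multiplication. The hypergraph has vertex set $T\times\Sigma$. A *context* $\kappa$ consists of $\lambda',\lambda_1,\dots,\lambda_4\in X$ and $k$ triples $(z^i,t_i,g_i)\in\mathbb F^{b+4}\times\Sigma\times G$. Let $\mathcal C$ be the set of contexts.

There is one hyperedge for each $(\kappa,v)\in\Omega:=\mathcal C\times T$. Its seed is $(v,\lambda'v,\lambda_1v,\dots,\lambda_4v)$. For this seed, $\Pi(z^i)=\lambda_{\kappa,i}\,v$ with a multiplier $\lambda_{\kappa,i}\in X$ that does not depend on $v$. The hyperedge has the vertices

$$\big(g_i(\lambda_{\kappa,i}\,v),\ g_it_i\big),\qquad i=1,\dots,k,\tag{7}$$

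and the weight

$$W(\kappa,v)=\sum_{Q\in U}\mu(Q)\prod_{i=1}^k\chi_Q(z^i,t_i).$$

Orthogonality of characters gives $0\le W\le|U|$. If some $\lambda_{\kappa,i}$ lies outside $T$, we replace it by the identity of $T$ and set $W(\kappa,v)=0$.

For $S\subseteq T\times\Sigma$, let

$$R(S)=\mathbb E_{(\kappa,v)\in\Omega}\Big[W(\kappa,v)\,\mathbf 1[\text{all vertices (7) lie in }S]\Big].$$

Call $S$ *balanced* if it contains exactly half of the vertices.

**Theorem 4.1.** *For every $m\ge2$ there are constants $q$, $R_0$, and $\gamma_0>0$ such that the following holds for large $r$. If $\varphi$ is satisfiable, some balanced $S$ has $R(S)\ge R_0+\gamma_0$. Otherwise, every balanced $S$ has $R(S)\le R_0$.*

**Proof.** We take $q$ large in terms of $m$. In this proof, implied constants depend only on $m$, and $o(1)$ refers to $r\to\infty$ with $q$ fixed. Note that $|T|/|X|=1-o(1)$.

For balanced $S$, let $f(x,t)=\Pr_{g\in G}[(gx,gt)\in S]$, which is zero for $x\notin T$. For each seed, put $\hat f(Q)=\mathbb E_{z,t}\,f(\Pi(z),t)\chi_Q(z,t)$. The $k$ triples in a context are independent, and the seed of a random hyperedge is uniform subject to $v\in T$. Hence, for a uniform seed,

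$$R(S)=\mathbb E_{\rm seed}\sum_{Q\in U}\mu(Q)\hat f(Q)^k+o(1).\tag{8}$$

All terms of the sum are nonnegative.

*Completeness.* Take $P$ from Lemma 4.2(i), and let $S=\{(v,t):\operatorname{tr}\langle t,P(v)\rangle=0\}$. This set is $G$-invariant, and it is balanced because $P$ never vanishes. With probability $1-o(1)$ the image of $\Pi$ lies in $T$. Then $\hat f(0)=\hat f(P\circ\Pi)=1/2$. Since $\mu(0)=1$ and $\mu(P\circ\Pi)=1-\varepsilon+\varepsilon/q$,

$$2^kR(S)\ge2-\varepsilon+\varepsilon/q-o(1).\tag{9}$$

*Soundness.* Let $\varphi$ be unsatisfiable and $S$ balanced. We prove in three steps that

$$2^kR(S)\le2-\varepsilon+O(q^{-2})+o(1).\tag{10}$$

For a sufficiently large constant $q$, (9) and (10) give the theorem.

*Step 1: Only one nonzero polynomial matters.* Fix a seed. Let $Q_1,Q_2$ be distinct nonzero elements of $U$ with the two largest values of $|\hat f|$. Put

$$\rho_0=2\hat f(0),\qquad\rho_i=2|\hat f(Q_i)|\ \ (i=1,2),\qquad\rho=\min\{1,\rho_1\}.$$

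Then $2\ge\rho_0\ge\rho_1\ge\rho_2$. Let $\chi_i=\pm\chi_{Q_i}$, with the sign of $\hat f(Q_i)$. Since $0\le f\le1$, applying (6) to $Q_1$, $Q_2$, and $Q_1+Q_2$ gives

$$\rho_1+\rho_2=2\,\mathbb E\big[f(\Pi(z),t)(\chi_1+\chi_2)\big]\le\mathbb E\big[(1+\chi_1)(1+\chi_2)\big]\le1+3D/q .$$

Thus $\rho_2\le0.6$ and $\rho_2\le1-\rho+3D/q$.

Expand $\sum_Q\hat f(Q)^{2\Delta}$ as a polynomial in the values of $f$. By orthogonality its coefficients are nonnegative, so it is largest when $f\equiv1$. By (6), for $q\ge D^2$,

$$\sum_Q\hat f(Q)^{2\Delta}\le1+q^\Delta(D/q)^{2\Delta}\le2 .$$

Together with (5), this yields

$$\sum_{Q\ne0,Q_1}\big(2\hat f(Q)\big)^k\le2^{2\Delta+1}\rho_2^{\,k-2\Delta}\le\frac{\rho_2^2}{200}\le\frac{1-\rho}{100}+O(q^{-2}).$$

We also have $\rho_0^k=1+O(|\rho_0-1|)$ and $\rho_1^k\le\rho^k+O(|\rho_0-1|)$. By (4), $\mathbb E|\rho_0-1|\le2q^{-2}+o(1)$. So (8) gives

$$2^kR(S)\le1+\mathbb E\,\Theta+O(q^{-2})+o(1),\qquad\text{where }\ \Theta:=\mu(Q_1)\rho^k+\frac{1-\rho}{100}.$$

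It remains to show that $\mathbb E\,\Theta\le1-\varepsilon+O(q^{-2})$.

As $\rho^k\le\rho$, we have $\Theta\le\max\{\mu(Q_1),1/100\}\le1$. Call a seed *good* if $\rho\ge1-\varepsilon$. For other seeds, (5) gives $\Theta\le1/2$. If those seeds have probability at least $2\varepsilon$, we are done. So assume that a seed is good with probability at least $1-2\varepsilon$.

*Step 2: The local polynomials come from a global one.* For $x\in X$ and $M\in\Sigma$, let

$$c_x(M)=\mathbb E_t\,(2f(x,t)-1)(-1)^{\operatorname{tr}\langle t,M\rangle}.$$

By Parseval's identity, at most one $M$ has $|c_x(M)|>3/4$. Let $\widetilde P(x)$ be this matrix, or $0$ if there is none. Since $f$ is $G$-invariant, $\widetilde P$ is equivariant.

For a good seed, (6) implies

$$\big|\mathbb E_z\,c_{\Pi(z)}(Q_1(z))\big|=\big|2\hat f(Q_1)-\mathbb E\chi_{Q_1}\big|\ge1-2\varepsilon .$$

Every term on the left has absolute value at most 1, and at most $3/4$ if $Q_1(z)\ne\widetilde P(\Pi(z))$. Hence $Q_1$ and $\widetilde P\circ\Pi$ differ on at most a fraction $8\varepsilon$ of the points $z$.

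Averaged over all seeds, this fraction is at most $10\varepsilon$. Restrict to lines parallel to the last axis. It follows that, on a random line in $X$, each entry of $\widetilde P$ differs from the nearest univariate polynomial of degree at most $D$ on an expected fraction at most $10\varepsilon$ of the line.

Apply Theorem 2.2 to each entry. We obtain a polynomial map $P$ of degree at most $D$ that differs from $\widetilde P$ on at most a fraction $20\varepsilon|J|^2=1/10$ of $X$. For each $g\in G$, the polynomial maps $P(gx)$ and $gP(x)$ agree on at least $4/5$ of $X$. So $P$ is equivariant.

By (4) and Chebyshev's inequality, outside a set of seeds of probability $100q^{-4}$, the maps $P\circ\Pi$ and $\widetilde P\circ\Pi$ differ on at most $1/5$ of the points. For a good seed outside this set, $Q_1$ and $P\circ\Pi$ agree on at least $3/4$ of the points, so $Q_1=P\circ\Pi$. Such seeds exist, and hence $P\ne0$.

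*Step 3: Applying the rank bound.* Steps 1 and 2 give

$$\mathbb E\,\Theta\le\mathbb E\max\{\mu(P\circ\Pi),1/2\}+100q^{-4}.$$

Apply Lemma 4.2(ii). In its first alternative, $\mu(P\circ\Pi)\le\varepsilon$ except with probability $2D/q$, so the expectation on the right is at most $1/2+2D/q\le1-\varepsilon$. In its second alternative, that expectation is at most $1-\varepsilon+\varepsilon(D+1)^2/q^2$. This proves (10). □

## 5. Drawing the hypergraph on three pages.

The parameters of §4 are now fixed, and all constants depend only on $m$. By (7), the $i$th vertex of a hyperedge is located by the permutation

$$\pi_i(\kappa,v)=\big(\kappa,\ g_i(\lambda_{\kappa,i}\,v)\big)$$

of $\Omega$. Call a permutation of a linearly ordered set *elementary* if it is the union of two strictly increasing partial maps, or if it reverses each interval of some partition into intervals.

**Lemma 5.1.** *There is a linear order on $\Omega$ in which every $\pi_i$ is a composition of $48m$ elementary permutations. The order and the factors can be computed in time polynomial in $|\Omega|$.*

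**Proof.** Let $L=|\mathbb L^*|$. Taking discrete logarithms, write the blocks of $v\in T$ as $u_1,\dots,u_4\in\mathbb Z_L^{4m}$. Number them so that $G$ is generated by $(12)(34)$ and $(13)(24)$. Make the invertible change of coordinates

$$\bar u_1=u_1-u_2-u_3+u_4,\qquad\bar u_2=u_1-u_2,\qquad\bar u_3=u_1-u_3,\qquad\bar u_4=u_1 .$$

Multiplication by $\lambda_{\kappa,i}$ is now a translation. The two generators of $G$ send $(\bar u_1,\dots,\bar u_4)$ to

$$(-\bar u_1,\,-\bar u_2,\,\bar u_3-\bar u_1,\,\bar u_4-\bar u_2)\qquad\text{and}\qquad(-\bar u_1,\,\bar u_2-\bar u_1,\,-\bar u_3,\,\bar u_4-\bar u_3).$$

Order $\mathcal C$ arbitrarily. Order $\Omega$ lexicographically, first by $\kappa$ and then by the $16m$ scalar coordinates of $\bar u_1,\dots,\bar u_4$, represented in $\{0,\dots,L-1\}$. Then $\pi_i$ sends each scalar coordinate $x$ to $\pm x+c$. The sign depends only on $\kappa$, and $c$ depends only on $\kappa$ and the earlier coordinates. We can therefore update one coordinate at a time, from last to first.

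Each update takes three elementary steps. In contexts where the sign is negative, first reverse every maximal interval on which $\kappa$ and the earlier coordinates are constant. Then reverse every maximal interval on which $x$ is constant as well. Together these two steps replace $x$ by $L-1-x$ and change nothing else. What remains is a cyclic shift of $x$. This map is increasing on the points that wrap around, and increasing on those that do not. □

**Theorem 5.1.** *For every $m\ge2$ there are $B,\gamma>0$ such that 3SAT reduces to $\mathrm{CUT}(B,\gamma)$ in deterministic time $2^{O(\nu^{1/(m-1)})}$.*

**Proof.** We transform the hypergraph of Theorem 4.1 in four steps.

*Step 1: Replacing balance by a penalty.* Adding or removing one vertex changes $R(S)$ by at most $k|U|/|T|$. So if $\varphi$ is unsatisfiable, a set $S$ of density $a$ satisfies

$$R(S)\le R_0+k|U||\Sigma|\,|a-\tfrac12| .$$

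For a large constant $K$, the minimum of $K(a-\frac12)^2-R(S)$ over all $S$ is therefore at least $-R_0-\gamma_0/2$. If $\varphi$ is satisfiable, it is at most $-R_0-\gamma_0$.

*Step 2: Bounding the degree.* We use expander replacement (Papadimitriou and Yannakakis [18]), with maps $\psi_1,\dots,\psi_d$ on $\mathcal C$ from Theorem 2.3. Introduce binary variables $x(\omega,t)$ and $y(\omega)$ for $\omega\in\Omega$ and $t\in\Sigma$. Let $a$ be the mean of the $x$-variables, and let

$$
\begin{aligned}
\Phi'={}&K|\Omega|\big(a-\tfrac12\big)^2+\sum_{\omega}W(\omega)\,y(\omega)\Big(-1+\sum_{i=1}^k\big(1-x(\pi_i\omega,g_it_i)\big)\Big)\\
&+K'\sum_{j,\kappa,v,t}\big|x((\kappa,v),t)-x((\psi_j\kappa,v),t)\big| .
\end{aligned}
$$

Here $g_i,t_i$ come from the context of $\omega$, the last sum includes only terms for which $\psi_j\kappa$ is defined, and $K'\ge(K+k|U|)/c_1$ is a constant.

Changing one $x$-variable changes the first line by at most $K+k|U|$. Fix $(v,t)$, and let $\mathcal A$ be the set of contexts in which $x((\kappa,v),t)$ takes its minority value. At least $c_1|\mathcal A|$ of the corresponding terms in the last sum equal 1. Switching to the majority value therefore does not increase $\Phi'$.

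Thus some minimizer has $x$ independent of $\kappa$, and so describes a set $S\subseteq T\times\Sigma$. With the best choice of $y(\omega)$, hyperedge $\omega$ contributes $-W(\omega)$ if it lies in $S$, and 0 otherwise. Hence $\min\Phi'$ is $|\Omega|$ times the minimum in Step 1.

For binary variables, $y(1-x)=(|y-x|+y-x)/2$. So $\Phi'$ consists of the penalty, linear terms, and the cut function of a graph on the variables. The graph has bounded degree, its edge costs are nonnegative, and all edge costs and linear coefficients are bounded.

*Step 3: Subdividing the edges.* Regard the variables as nodes in boundedly many *layers*, each a copy of $\Omega$. For each $i$, add $48m$ new layers. Replace the edge from $y(\omega)$ to $x(\pi_i\omega,g_it_i)$ by a path through these layers that applies the factors of Lemma 5.1 one at a time. Its last edge joins two nodes with the same $\Omega$-coordinate. Every edge of the path receives the cost of the original edge, which preserves the minimum.

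Order the nodes first by their $\Omega$-coordinate and then by layer. The edges now split into a constant number of families $F_1,\dots,F_h$, each of one of two types:

- an *increasing family*, consisting of the edges $\{u,\psi(u)\}$ for a strictly increasing partial map $\psi$;
- a noncrossing matching.

Indeed, the expander edges, the last edges of the paths, and the two parts of each cyclic shift give increasing families. An interval reversal between two layers gives nested edges within each interval, and hence a noncrossing matching.

*Step 4: Reducing to three pages.* We use a variant of Kannan's unraveling [12]; see also Dujmović et al. [9]. Fill the positions $1,\dots,n$ with $2h$ consecutive copies of the node set, alternately in increasing and decreasing order. Let position $-i$ represent the same node as position $i$.

On the positive side, join equal nodes of copies $2j-1$ and $2j$ in $M_1$. Join equal nodes of copies $2j$ and $2j+1$ in $M_2$. Together with $M_0$, these edges connect all positions of each node. Give them a common constant cost that is at least the total cost of the edges at any node of Step 3.

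On the negative side, place the family $F_j$ in $M_1$ with its own costs. A noncrossing family is drawn inside the mirror image of copy $2j-1$. An increasing family joins $u$ in that image to $\psi(u)$ in the image of copy $2j$. These two copies have opposite orders, so the edges are nested. Thus $M_1$ and $M_2$ are noncrossing matchings.

Put all linear terms on the first positive copy, and let $Z$ consist of the $x$-variables in that copy. If the positions of a node disagree, one of its connecting edges is cut. Resetting them all to the value in the first copy therefore does not increase the cost, and the minimum is again preserved.

The penalty equals $K|\Omega|\,|Z|^{-2}\big(x(Z)-|Z|/2\big)^2$. Both $n/|\Omega|$ and $|Z|/|\Omega|$ are constants, so multiplying the objective by a constant puts it in the form $\Phi$. The coefficients remain bounded, and the gap $\gamma_0|\Omega|/2$ becomes $\gamma n$ for a constant $\gamma>0$.

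Finally, $|\Omega|=2^{O(r)}$. Each weight is a sum of constantly many terms that can be evaluated in time polynomial in $r$. The whole construction therefore takes time $2^{O(r)}=2^{O(\nu^{1/(m-1)})}$. □

**Proof of Theorem 2.1.** Given $m$, take $B$ and $\gamma$ from Theorem 5.1, and then $\delta$ from Theorem 3.1. The two reductions and the approximation algorithm decide 3SAT in time $2^{O(\nu^{1/(m-1)})}$. A PTAS would give this for every $m$. Since 3SAT is NP-complete, that implies $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. □

We close with the resulting classification.

**Corollary 5.1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. Then $1|\mathrm{prec}|\sum w_jC_j$ on orders of dimension at most $k$ has a PTAS if and only if $k\le2$, in which case it is solvable in polynomial time. The same classification holds for orders with no chain of four jobs, and also for instances with unit processing times.*

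**Proof.** The polynomial cases are due to [8, 1]. Hardness follows from Theorems 3.1 and 5.1, whose instances have no chain of four jobs.

For unit processing times, replace each job $j$ by a chain of $p'_j$ unit jobs in all three linear orders. Give the last job of the chain weight $w_j$ and the others weight zero. The new instance has polynomial size, and every schedule of the old instance gives a schedule of the new one with the same cost. Conversely, given a schedule of the new instance, sequence the old jobs in the order in which their chains finish. This is feasible and increases no completion time. □

## References

[1] Ambühl, C., M. Mastrolilli. 2009. Single machine precedence constrained scheduling is a vertex cover problem. *Algorithmica* **53** 488–503.

[2] Ambühl, C., M. Mastrolilli, N. Mutsanas, O. Svensson. 2011. On the approximability of single-machine scheduling with precedence constraints. *Math. Oper. Res.* **36** 653–669.

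[3] Ambühl, C., M. Mastrolilli, O. Svensson. 2007. Inapproximability results for sparsest cut, optimal linear arrangement, and precedence constrained scheduling. *Proc. 48th IEEE Sympos. Foundations Comput. Sci.*, 329–337.

[4] Austrin, P., S. Khot. 2014. A simple deterministic reduction for the gap minimum distance of code problem. *IEEE Trans. Inform. Theory* **60** 6636–6645.

[5] Bansal, N., S. Khot. 2009. Optimal long code test with one free bit. *Proc. 50th IEEE Sympos. Foundations Comput. Sci.*, 453–462.

[6] Ben-Sasson, E., M. Sudan. 2008. Short PCPs with polylog query complexity. *SIAM J. Comput.* **38** 551–607.

[7] Bourgain, J., A. Yehudayoff. 2013. Expansion in $\mathrm{SL}_2(\mathbb R)$ and monotone expanders. *Geom. Funct. Anal.* **23** 1–41.

[8] Correa, J. R., A. S. Schulz. 2005. Single-machine scheduling with precedence constraints. *Math. Oper. Res.* **30** 1005–1021.

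[9] Dujmović, V., A. Sidiropoulos, D. R. Wood. 2015. Layouts of expander graphs. arXiv:1501.05020.

[10] Friedl, K., M. Sudan. 1995. Some improvements to total degree tests. *Proc. 3rd Israel Sympos. Theory Comput. Systems*. Corrected version: arXiv:1307.3975.

[11] Hall, L. A., A. S. Schulz, D. B. Shmoys, J. Wein. 1997. Scheduling to minimize average completion time: Off-line and on-line approximation algorithms. *Math. Oper. Res.* **22** 513–544.

[12] Kannan, R. 1985. Unraveling $k$-page graphs. *Inform. Control* **66** 1–5.

[13] Kasami, T., S. Lin, W. W. Peterson. 1968. New generalizations of the Reed–Muller codes, Part I: Primitive codes. *IEEE Trans. Inform. Theory* **14** 189–199.

[14] Khot, S. 2006. Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique. *SIAM J. Comput.* **36** 1025–1071.

[15] Lawler, E. L. 1978. Sequencing jobs to minimize total weighted completion time subject to precedence constraints. *Ann. Discrete Math.* **2** 75–90.

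[16] Lenstra, J. K., A. H. G. Rinnooy Kan. 1978. Complexity of scheduling under precedence constraints. *Oper. Res.* **26** 22–35.

[17] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. 2026. ETH is dead, long live SH. arXiv:2611.02650.

[18] Papadimitriou, C. H., M. Yannakakis. 1991. Optimization, approximation, and complexity classes. *J. Comput. System Sci.* **43** 425–440.

[19] Schnyder, W. 1989. Planar graphs and poset dimension. *Order* **5** 323–343.

[20] Sitters, R. 2021. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. *SIAM J. Comput.* **50** 1580–1602.
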